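# Spectral Decay yields a PTAS for k-Means Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Euclidean $k$-means when both $k$ and the dimension are part of the input. The cost of a clustering $\mathcal C$ is the sum of the eigenvalues $w_1\ge w_2\ge\cdots$ of its within-cluster scatter matrix. We show that only the middle of this spectrum is hard. For all constants $r$ and $\epsilon>0$, we give a polynomial-time algorithm whose output costs at most $(1+\epsilon)\,\mathrm{cost}(\mathcal C)+O_{r,\epsilon}(w_{r+1}+\cdots+w_t)$, for every instance and every $k$-clustering $\mathcal C$. Here $t\le k$ is the least integer such that all but $t$ centers of $\mathcal C$ cost at least $\mathrm{cost}(\mathcal C)/t$ to delete.**

**As a consequence, we determine exactly which bounds on the spectrum give a PTAS. Let $\lambda$ be the cheapest cost of deleting an optimal center, and let $\varphi$ be nonincreasing, possibly with infinite values. Unless $\mathsf P=\mathsf{NP}$, the instances with $w_i\le\varphi(i)\lambda$ admit a PTAS if and only if $\varphi(i)\to0$. The known schemes for fixed $k$, for fixed dimension, for weakly deletion-stable instances and for spectrally separated instances correspond to particular choices of $\varphi$.**

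## 1. Introduction

In the $k$-means problem we partition $n$ points of $\mathbb R^d$ into $k$ clusters, minimizing the sum of squared distances from the points to their cluster means. The problem is APX-hard [5], and the best general algorithms give constant-factor approximations [2], [8]. A PTAS is known when $k$ is fixed [18], when $d$ is fixed [10], [13], and under two kinds of assumption on the clusters themselves.

The first kind compares the price of a center with the whole cost. Ostrovsky et al. [19] assumed that using $k-1$ centers is much more expensive than using $k$. Awasthi, Blum and Sheffet [4] obtained a PTAS under *weak deletion-stability*, which asks only that deleting a center and sending its cluster to another center costs an $\alpha$ fraction of the optimum, for an arbitrary constant $\alpha>0$. Later work gave faster schemes [15] and showed that local search suffices [11].

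The second kind compares the price of a center with the cost in the worst single direction. Kumar and Kannan [17] introduced such a spectral condition, and Awasthi and Sheffet [6] weakened it. Cohen-Addad and Schwiegelshohn [11] obtained a PTAS under a version in which the price is $\Omega(k)$ times the worst directional cost.

Both kinds of assumption fail if the clusters share a single direction of large variance, and neither covers points on a line. We ask what a PTAS really needs. The *scatter matrix* of a clustering $\mathcal C$ records its cost in each direction, and its eigenvalues $w_1\ge w_2\ge\cdots$ sum to $\mathrm{cost}(\mathcal C)$. We measure stability by the *index* of $\mathcal C$, the least $t$ such that all but $t$ centers cost at least $\mathrm{cost}(\mathcal C)/t$ to delete. The index is always at most $k$, and it is at most $\lceil1/\alpha\rceil$ under weak deletion-stability. Our main result (Theorem 3.3) is that for all constants $r,\epsilon$ one can find in polynomial time $k$ centers of cost at most

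$$(1+\epsilon)\,\mathrm{cost}(\mathcal C)+\Gamma(r,\epsilon)\cdot(w_{r+1}+\cdots+w_t)\qquad\text{for every }k\text{-clustering }\mathcal C. \tag{1}$$

The top $r$ eigenvalues and all eigenvalues after the $t$-th are thus paid for with coefficient $1+\epsilon$, however large they are. The clustering need not be optimal, and its centers may span $k$ dimensions.

Inequality (1) leads to a dichotomy (Theorem 3.5). Let $\lambda$ be the cheapest deletion cost in an optimal clustering. A bound $w_i\le\varphi(i)\lambda$ yields a PTAS whenever $\varphi(i)\to0$, however slowly, and even if the first few values of $\varphi$ are infinite. For every other nonincreasing $\varphi$, the problem remains APX-hard. In particular, the theorem of [4] stays true when the Frobenius norm of the residuals is replaced by any finite Schatten norm, and also when any constant number of directions are exempted from the assumption.

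As an example, take a large sample from $k$ equally weighted Gaussians whose means are at distance at least $\Delta$. Let their common covariance $\Sigma$ be the identity plus an arbitrary positive semidefinite matrix of rank $r$. For the planted clustering, weak deletion-stability needs $\Delta^2=\Omega(k\operatorname{tr}\Sigma)$, and the condition of [11] needs $\Delta^2=\Omega(k^2\|\Sigma\|)$. By (1), we come within $1+\epsilon$ of the planted cost once $\max\{\Delta^2,d\}\ge C(r,\epsilon)\,k$, independently of $\|\Sigma\|$.

The algorithm runs local search in a norm that it learns. It stretches a subspace of dimension $O(t)$, gradually relaxes the stretch, and uses the resulting local optimum to enlarge the subspace. Alternating between clustering and learning a subspace is a familiar heuristic [12]. Our analysis borrows several ideas. Test swaps come from Arya et al. [3], and cutting two solutions into small balanced pieces comes from the low-dimensional schemes [10], [13]. The observation that stability leaves few centers undecided is from [4] and is developed in [9], [11]. Bounding residuals on the span of a few centers is standard in spectral clustering [6], [17]. The role of the spectrum is analogous to that of threshold rank in constraint satisfaction [7]. The new difficulty is that the centers lie in no low-dimensional space, so the algorithm must force small pieces to exist.

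Section 2 fixes notation. Section 3 states the results, relates them to earlier conditions and proves the hardness. Section 4 analyzes local search, and Section 5 proves (1). Section 6 lists open problems.

## 2. Notation and Preliminaries

The input is a multiset $X$ of $n$ points in $\mathbb R^d$ and an integer $k\ge2$. We assume that $X$ has more than $k$ distinct points, since otherwise the problem is trivial. A list $S$ of centers has $\mathrm{cost}(S)=\sum_x\mathrm{dist}(x,S)^2$. Members of a list count as different even if they coincide as points.

A *$k$-clustering* $\mathcal C$ is any partition of $X$ into $k$ nonempty clusters. We label the clusters by their means, which form a list $O$. The cluster of $o\in O$ is $C_o$, its size is $n_o$, and $o(x)$ is the center of the cluster containing $x$. We put $\Phi_o=\sum_{x\in C_o}\|x-o\|^2$ and $\Phi=\mathrm{cost}(\mathcal C)=\sum_o\Phi_o$. The scatter matrix is

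$$W=\sum_x(x-o(x))(x-o(x))^{\mathsf T}.$$

Its eigenvalues are $w_1\ge w_2\ge\cdots$, with $w_i=0$ for $i>d$, and its trace is $\Phi$. We write $\mu(A)$ for the mean of $A$ and $P_Y$ for the orthogonal projection onto a subspace $Y$. As is usual for spectral algorithms, we count arithmetic operations and treat square roots and eigendecompositions as primitives.

We use two standard facts.

**Fact 2.1.** *For a finite set $A$ with mean $\mu$ and any point $c$,*
$$\sum_{x\in A}(x-c)(x-c)^{\mathsf T}=\sum_{x\in A}(x-\mu)(x-\mu)^{\mathsf T}+|A|(\mu-c)(\mu-c)^{\mathsf T}.$$
*In particular, refining a partition can only decrease $W$ in the positive semidefinite order $\preceq$.*

**Fact 2.2** (see [16]). *If $u$ is a random vector, then some average $g$ of $p$ values of $u$, with repetitions allowed, satisfies $\|g-\mathbb Eu\|^2\le\mathbb E\|u-\mathbb Eu\|^2/p$.*

## 3. Stability Properties

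**Definition 3.1.** *The* deletion cost *of a center is $\mathrm{del}(o)=n_o\min_{o'\ne o}\|o-o'\|^2$, and $\lambda=\min_o\mathrm{del}(o)$. The* index *of $\mathcal C$ is the least positive integer $t$ such that at most $t$ centers have $\mathrm{del}(o)<\Phi/t$.*

By Fact 2.1, $\mathrm{del}(o)$ is the cheapest increase in cost from sending all of $C_o$ to one other center. Clearly $t\le k$, and $t\le\lceil\Phi/\lambda\rceil$ if $\lambda>0$.

Put $\rho_o=\sqrt{\Phi/(tn_o)}$. Call $o$ *firm* if $\mathrm{del}(o)\ge\Phi/t$, that is, if every other center is at distance at least $\rho_o$. The *territory* of a firm center is the open ball of radius $\rho_o/2$ around it. Territories are pairwise disjoint.

**Definition 3.2.** *Let $\varphi:\{1,2,\dots\}\to[0,\infty]$ be nonincreasing. A clustering is* $\varphi$-stable *if $w_i\le\varphi(i)\lambda$ for every $i\le k$ with $\varphi(i)<\infty$. An instance is $\varphi$-stable if some optimal clustering is.*

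The following is our main theorem. It is proved in Section 5.

**Theorem 3.3.** *For every integer $r\ge1$ and every $\epsilon>0$, there are a constant $\Gamma(r,\epsilon)$ and a deterministic polynomial-time algorithm whose $k$ output centers have cost bounded by (1). Here $t$ and the $w_i$ are those of $\mathcal C$, and the sum is empty if $t\le r$.*

### A. Earlier Conditions

**Claim 3.4.** *Each of the following conditions implies $\varphi$-stability for a fixed $\varphi$ that tends to zero.*

*(a) Either $k$ or $d$ is at most a constant $r$.*

*(b) Weak deletion-stability [4]: $\lambda>\alpha\Phi$ for a constant $\alpha>0$.*

*(c) Spectral separation [6], [11]: $\|o-o'\|\ge c\sqrt{kw_1}\,(n_o^{-1/2}+n_{o'}^{-1/2})$ for all $o\ne o'$ and a constant $c>0$.*

*(d) $\lambda\ge\alpha\big(\sum_{i>r}w_i^q\big)^{1/q}$ for constants $r\ge0$, $\alpha>0$ and $1\le q<\infty$.*

*Proof:* For (a), take $\varphi=\infty$ up to $r$ and $\varphi=0$ afterwards. For (d), take $\varphi=\infty$ up to $r$ and $\varphi(i)=(i-r)^{-1/q}/\alpha$ afterwards. Condition (b) is the case $r=0$, $q=1$. In (c) we have $\lambda\ge c^2kw_1$, so $\varphi(i)=1/(c^2i)$ works. ∎

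### B. A Dichotomy for $\varphi$-Stable Instances

**Theorem 3.5.** *If $\varphi(i)\to0$, then $k$-means has a PTAS on $\varphi$-stable instances. Indeed, on any instance the scheme comes within $1+\epsilon$ of every $\varphi$-stable clustering. If $\varphi(i)\not\to0$, there is no PTAS on $\varphi$-stable instances unless $\mathsf P=\mathsf{NP}$.*

*Proof:* Suppose $\varphi(i)\to0$, and choose $r\ge1$ with $\varphi(r+1)<\infty$. A $\varphi$-stable clustering of index $t\ge2$ has $\lambda\le\Phi/(t-1)\le2\Phi/t$. Hence

$$w_{r+1}+\cdots+w_t\le2\Phi\cdot\frac{\varphi(r+1)+\cdots+\varphi(t)}{t}.$$

This is at most $\epsilon\Phi/\Gamma(r,\epsilon)$ once $t$ exceeds a constant $t_0$. Run the algorithm of Theorem 3.3 twice, with parameters $r$ and $t_0$. The first run gives cost at most $(1+2\epsilon)\Phi$ if $t>t_0$. The second gives $(1+\epsilon)\Phi$ if $t\le t_0$.

If $\varphi(i)\not\to0$, then $\varphi\ge c$ for some $c>0$, and Theorem 3.6 below applies. ∎

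### C. APX-hardness without Decay

**Theorem 3.6.** *For every $c>0$ there is $\epsilon>0$ such that it is NP-hard to approximate $k$-means within $1+\epsilon$, even when every optimal clustering satisfies $w_1\le c\lambda$.*

*Proof:* For some constant $g>0$, it is NP-hard to estimate the maximum cut of a cubic graph on $k$ vertices within additive error $gk$ [1]. Given such a graph with edge set $E$, fix an integer $M\ge\max\{400,64/g,19/c\}$. Take $M$ copies of the basis vector $e_v$ for each vertex $v$, and one point $2(e_u+e_v)$ for each edge $uv$. An edge point has squared distance $5$ to its endpoints and $9$ to other vertex points. It has squared distance $8$ to the four adjacent edge points and $16$ to the others.

We claim that an optimal clustering has a center within $1/4$ of every $e_v$. Suppose $z\ge1$ vertices lack one. Keep the nearest center of each other vertex, and move the remaining $z$ centers onto these $z$ vertices. This saves at least $zM/16\ge25z$ on the vertex points. If a moved center served $q\ge1$ edge points, they paid at least $\frac1q\big(16\binom q2-8\cdot2q\big)=8q-24$ in total. Each now pays at most $(\sqrt5+1/4)^2<8$. The loss is therefore at most $24z$, contradicting optimality.

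Since $\sqrt5+1/4<3-1/4$, every edge point joins one of its endpoints. So an optimal clustering is an orientation of the graph. For a unit vector $a$, Fact 2.1 gives $a^{\mathsf T}Wa\le\sum_{u\to v}(2a_u+a_v)^2\le15$. Also $\lambda\ge M(\sqrt2-1/2)^2\ge0.8M$. Thus $w_1\le c\lambda$.

In any orientation, the cluster of a vertex of in-degree $j$ costs $5j-(4j+j^2)/(M+j)$. Call the vertex *mixed* if $j\in\{1,2\}$. Then $4j+j^2$ equals $7j-2$ for mixed vertices and $7j$ for the others. If $u^*$ is the least possible number of mixed vertices, we obtain

$$0\le\mathsf{OPT}-\Big(5|E|-\frac{7|E|}M+\frac{2u^*}M\Big)\le\frac{63k}{M^2}.$$

Finally, $u^*$ is the least number of uncut edges. Given an orientation, put the sources and sinks on opposite sides. Then add each mixed vertex to a side containing at most one of its placed neighbors. Conversely, given a cut, set aside one endpoint of each uncut edge. The remaining vertices can be made sources on one side and sinks on the other.

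A $(1+\epsilon)$-approximation therefore determines the maximum cut within $(4\epsilon M+32/M)k$. For $\epsilon=g/(8M)$ this is at most $gk$. ∎

## 4. A PTAS for Clusterings of Bounded Index

Fix an integer $p$. A *candidate* is an average of $p$ points of $X$, with repetitions allowed. *Local search* maintains a list of $k$ candidates. It changes at most $p$ entries at a time, for as long as this reduces the cost by more than a $1/(pk)$ fraction.

In this section, $S$ is a list at which the search stops and $\mathcal C$ is any $k$-clustering. Let $s(x)$ and $\sigma(o)$ be the members of $S$ nearest to $x$ and to $o$. Put

$$a_x=\|x-o(x)\|,\qquad b_x=\|x-s(x)\|,\qquad \ell_x=a_x+b_x,$$
$$D_o=\|o-\sigma(o)\|,\qquad d_s=\mathrm{dist}(s,O),\qquad m_o=n_oD_o^2,\qquad N_o=\sum_{x\in C_o}\ell_x^2,\qquad N=\sum_oN_o.$$

For $x\in C_o$ we have $D_o\le\|o-s(x)\|\le\ell_x$, so $m_o\le N_o$. Also $\Phi+\mathrm{cost}(S)\le N\le(\sqrt\Phi+\sqrt{\mathrm{cost}(S)})^2$.

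### A. Test Swaps

Fix $K\ge1$ and $0<\theta\le1$. A *system of teams of size $f$* is a family of pairs $(O_i,S_i)$ such that:

- the sets $O_i\subseteq O$ are disjoint, the sets $S_i\subseteq S$ are disjoint, and all have size at most $f$;
- $\mathrm{dist}(o,S_i)\le KD_o$ for every $o\in O_i$.

For $o\in O_i$ put $G(o)=S_i$. Every other center of $O$ is *loose* and has $G(o)=\{\sigma(o)\}$. Define

$$g_o(y)=\min\Big\{\mathrm{dist}(y,G(o)),\ \min_{s\in S}\big(\|y-s\|+2Kd_s\big)\Big\},$$
$$\mathrm{loss}(x)=\max\big\{0,\ g_{o(x)}(x)^2-\max(a_x^2,b_x^2)\big\}.$$

The function $g_o$ is $1$-Lipschitz.

**Lemma 4.1.** *If $p$ is large enough in terms of $f$ and $\theta$, then every system of teams of size $f$ satisfies $\mathrm{cost}(S)\le\Phi+\sum_x\mathrm{loss}(x)+\theta N$.*

*Proof:* Let $\hat o$ be the candidate nearest to $o$, so $\|\hat o-o\|\le D_o$. For $x\in C_o$ let $\hat a_x=\|x-\hat o\|$. Fact 2.2 gives $\sum_on_o\|\hat o-o\|^2\le\Phi/p$. By Cauchy–Schwarz, $\sum_x|\hat a_x^2-a_x^2|\le3\Phi/\sqrt p$.

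Let $q=\lceil2/\theta\rceil$. Call $s\in S$ *permanent* if $s=\sigma(o)$ for at least $q$ loose centers $o$. For each permanent $s$, *drop* the one of these centers with least $N_o$. The dropped centers have $\sum m_o\le N/q$.

Add a team $(\emptyset,\{s\})$ for each $s$ that is in no team. We define two kinds of *move*.

- Each team closes the non-permanent members of $S_i$. It opens $\hat o$ for every $o\in O_i$, and for every loose $o$ whose $\sigma(o)$ it closes.
- Each undropped loose $o$ with permanent $\sigma(o)$ opens $\hat o$ and closes nothing.

Every non-permanent $s$ is closed once, and every undropped $o$ is opened once. These two counts are equal. Each move opens at most $\beta=fq$ centers and closes at most $\beta$.

Integers in $[-\beta,\beta]$ with sum zero can be ordered so that all partial sums stay in $[-\beta,\beta]$. By the pigeonhole principle, they contain a nonempty zero-sum block of at most $2\beta+1$ terms. Applying this repeatedly, we bundle the moves into at most $k$ nonempty *swaps*. Each opens as many centers as it closes, and this number is at most $\beta(2\beta+1)\le p$.

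After any swap, for every $o$, either $\hat o$ has been opened or all of $G(o)$ remains open. So some open center is within $KD_o$ of $o$. Apply this to the center of $O$ nearest to a given $s\in S$. It follows that some open center is within $d_s+Kd_s\le2Kd_s$ of $s$. Hence, in a swap that does not open $\hat o$, each $x\in C_o$ can be served at distance at most $g_o(x)$.

We now sum the change in the cost of $x\in C_o$ over all swaps. Suppose first that $o$ is not dropped. If $s(x)$ is never closed, or is closed by the swap that opens $\hat o$, the sum is at most $\hat a_x^2-b_x^2$. Otherwise it is at most

$$\big(\min(\hat a_x^2,b_x^2)-b_x^2\big)+\big(g_o(x)^2-b_x^2\big).$$

In both cases it is at most $a_x^2-b_x^2+\mathrm{loss}(x)+|\hat a_x^2-a_x^2|$. If $o$ is dropped, the sum is at most $\|x-\sigma(o)\|^2-b_x^2$. Over $C_o$ this adds up to $m_o+\sum_{x\in C_o}(a_x^2-b_x^2)$.

By local optimality, the sum over all points and swaps is at least $-\mathrm{cost}(S)/p$. Therefore

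$$\mathrm{cost}(S)\le\Phi+\sum_x\mathrm{loss}(x)+\frac{\theta N}2+\frac{3\Phi}{\sqrt p}+\frac{\mathrm{cost}(S)}p.$$

For $p\ge36/\theta^2$, the last two terms total at most $\theta N/2$. ∎

**Claim 4.2.** *Let $o$ be loose and $x\in C_o$. Then (a) $\mathrm{loss}(x)\le3\ell_xD_o$, and (b) $\mathrm{loss}(x)\le4\ell_x\|P_Z(x-o)\|$ for every subspace $Z$ containing $s(x)-\sigma(o)$.*

*Proof:* We have $g_o(x)\le\|x-\sigma(o)\|\le a_x+D_o$, which gives (a). Since $\sigma(o)$ is nearest to $o$,

$$\|x-\sigma(o)\|^2-b_x^2\le2\langle x-o,\ s(x)-\sigma(o)\rangle.$$

Now (b) follows from $\|s(x)-\sigma(o)\|\le2\ell_x$. ∎

By (a) and Cauchy–Schwarz, for any $y>0$,

$$\text{loose centers with }\textstyle\sum m_o\le yN\text{ have total loss at most }3\sqrt y\,N. \tag{2}$$

**Claim 4.3.** *If $p$ exceeds an absolute constant, then $\mathrm{cost}(S)\le26\Phi$ and $N\le37\Phi$.*

*Proof:* Apply Lemma 4.1 with no teams and $\theta=1/100$, and Claim 4.2(b) with $Z=\mathbb R^d$. For $y=\sqrt{\mathrm{cost}(S)/\Phi}$ we get $y^2\le1+4(1+y)+(1+y)^2/100$. Thus $y\le5.07$. ∎

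From now on, $p$ is always at least this constant.

### B. Settled Centers

Let $\gamma=(\theta/(4K))^2$. A center $o$ is *settled* if it is firm and $D_o\le\sqrt\gamma\,\rho_o$, that is, $m_o\le\gamma\Phi/t$. Let $B$ be the set of unsettled centers. Let $B'$ consist of the members of $S$ that are not $\sigma(o)$ for any settled $o$. Put

$$X^*=\{x:\ o(x)\in B,\ s(x)\in B'\}.$$

**Claim 4.4.** *We have $|B'|=|B|\le38t/\gamma$. If all settled centers are loose, then (a) $g_{o(x)}(x)\le b_x+\theta\ell_x$ for every $x\notin X^*$ with $o(x)\in B$, and (b) $\sum_{x\notin X^*}\mathrm{loss}(x)\le5\theta N$.*

*Proof:* For settled $o$, the center $\sigma(o)$ lies in the territory of $o$. So $\sigma$ is injective on settled centers, and $|B'|=|B|\le t+Nt/(\gamma\Phi)\le38t/\gamma$.

In (a), $s(x)=\sigma(o')$ for a settled $o'\ne o(x)$. Then $\ell_x\ge\|o(x)-s(x)\|\ge\rho_{o'}/2$. Hence $2Kd_{s(x)}\le2K\sqrt\gamma\,\rho_{o'}\le\theta\ell_x$. This proves (a), and such a point loses at most $3\theta\ell_x^2$.

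Now let $o$ be settled and $x\in C_o$. Suppose the territory of $o$ contains no member of $S$ besides $\sigma(o)$. Either $s(x)=\sigma(o)$ and there is no loss, or $\ell_x\ge\rho_o/2$ and so $D_o\le\theta\ell_x$. Again the loss is at most $3\theta\ell_x^2$.

It remains to count the territories containing two or more members of $S$. As $|S|=k$, their number is at most $t$ plus the number of empty territories. An empty territory has $m_o\ge\Phi/(4t)$, so the count is at most $t+4Nt/\Phi\le5Nt/\Phi$. The settled centers among them have $\sum m_o\le5\gamma N$. By (2), they lose at most $2\theta N$. ∎

**Theorem 4.5.** *If $p$ is large enough in terms of $t_0$ and $\epsilon$, then $\mathrm{cost}(S)\le(1+\epsilon)\Phi$ for every clustering of index at most $t_0$.*

*Proof:* Take $K=1$ and, if $B\ne\emptyset$, the single team $(B,\,B'\cup\sigma(B))$. Points of $X^*$ have no loss. Hence $\mathrm{cost}(S)\le\Phi+6\theta N\le(1+222\theta)\Phi$. ∎

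## 5. A PTAS when the Middle of the Spectrum is Small

We now prove Theorem 3.3. Fix $r\ge1$ and $0<\epsilon\le1$, and set

$$\theta=\epsilon/4000,\qquad K=\theta^{-2},\qquad\gamma=(\theta/(4K))^2,\qquad\xi=\theta^6/(2r^2).$$

For a clustering of index $t$, write $\mathrm{tail}(\mathcal C)=w_{r+1}+\cdots+w_{r+t}$.

**Algorithm Intuition:** Suppose the tail is negligible. Only $O(t)$ centers are unsettled. Within their span, the clusters look like pieces of parallel translates of one $r$-dimensional subspace $U$. If each member of $S$ served a single translate, we could cut the translates into small teams. However, a member of $S$ may serve several translates, and such links could join them into an expander.

We discourage these links by stretching directions orthogonal to $U$. Stretching all of them would inflate the cost of $\mathcal C$, so we stretch only a subspace $V$ of dimension $O(t)$, learned from earlier solutions. A local optimum may still have a large cost along $V$ in the stretched norm. We therefore relax the stretch in steps. The total cost only falls during this process, so at some step the cost along $V$ is negligible.

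### A. The Algorithm

The algorithm appears in Figure 1. Its only parameters are $r$ and a constant $p\ge r$. A *direction* is a vector $(x-y)/\|x-y\|$ for distinct points $x,y\in X$.

---

1. **Initialization Stage:** Run local search in the standard norm, and record its output $S_0$.
2. For every subspace $U$ spanned by $r$ vectors, each an average of $p$ directions, and for all integers $1\le J\le p$ and $1\le T\le n$, set $V\leftarrow\{0\}$. Then perform $J$ *rounds*, each consisting of two stages.
   - **Annealing Stage:** For $L=2^J,2^{J-1},\dots,2$, run local search in the norm $\|v\|_L^2=\|v\|^2+(L-1)\|P_Vv\|^2$. The first run starts from $S_0$, and each later run starts from the previous output. Record the output $S$ that minimizes $\sum_x\|P_V(x-s(x))\|_L^2$. Nearest centers and cluster costs are taken in the norm of that run.
   - **Learning Stage:** Take the top $\min(T,d)$ eigenvectors of $\sum_x(x-s(x))(x-s(x))^{\mathsf T}$. Also *mark* the $\min(T,k)$ members of $S$ with the costliest clusters. Enlarge $V$ by the projections onto $U^\perp$ of these eigenvectors and the marked centers.
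3. **Output Stage:** Return the recorded solution that is cheapest in the standard norm.

*Figure 1. The algorithm of Theorem 3.3.*

---

Each $\|\cdot\|_L$ is the standard norm after an invertible linear map. Such a map preserves means and candidates, so all of Section 4 applies to it.

We first treat clusterings with few redundant centers. Define

$$\mathrm{gain}(o)=\max_{\emptyset\ne A\subseteq C_o}|A|\,\|\mu(A)-o\|^2,$$

which is at most $\Phi_o$. A center is *$R$-crowded* if $\mathrm{gain}(o)>R\cdot\mathrm{del}(o)$. A clustering is *$R$-spread* if its $R$-crowded centers have total gain at most $\xi\Phi$.

**Lemma 5.1.** *For every $R\ge16$ there are constants $\delta(R)>0$ and $p(R)$, depending also on $r$ and $\epsilon$, with the following property. If $p\ge p(R)$, $\mathcal C$ is $R$-spread and $\mathrm{tail}(\mathcal C)\le\delta(R)\Phi$, then the output costs at most $(1+\epsilon)\Phi$.*

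The proof occupies Subsections 5-B and 5-C. It uses the constants

$$\kappa=K^3/\theta,\qquad\chi=8rK/\theta^2,\qquad c=\frac{\theta^2\kappa^{-4/\theta^2}}{2r\sqrt{2R}}.$$

Let $f_0$ be the largest number of points at pairwise distance at least $c$ in an $r$-dimensional cube of side $\chi$. Put $\omega=\min\{\theta^3,c/(2f_0)\}$ and $t'=\lceil76/\gamma\rceil t$. We follow the branch of the algorithm with

$$J=\lceil630/(\theta^4\omega^2)\rceil,\qquad T=\min\{n,Jt'\},$$

and with the subspace $U$ given by the next claim.

### B. Aligning a Local Optimum with the Clusters

**Claim 5.2.** *For suitable $\delta(R)$ and $p(R)$, the algorithm tries a subspace $U$ such that*

$$2^J\sum_x\|P_Y(x-o(x))\|^2\le\Phi/J\quad\text{for every subspace }Y\subseteq U^\perp\text{ with }\dim Y\le5J^2t'. \tag{3}$$

*Proof:* We have $W=\sum_o\frac1{2n_o}\sum_{x,y\in C_o}(x-y)(x-y)^{\mathsf T}$. Hence $W/\Phi=\mathbb E[uu^{\mathsf T}]$ for a random direction $u$. Let $v_i$ be orthonormal eigenvectors of $W$. Then $(w_i/\Phi)v_i=\mathbb E[\langle u,v_i\rangle u]$. This is a convex combination of directions, because the set of directions is symmetric.

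By Fact 2.2, some average of $p$ directions is within $1/\sqrt p$ of $(w_i/\Phi)v_i$. Let $U$ be spanned by these averages for $i\le\min(r,d)$. For $Y\subseteq U^\perp$ and such $i$, we get $w_i\|P_Yv_i\|^2\le w_i\|P_Yv_i\|\le\Phi/\sqrt p$. The numbers $\|P_Yv_i\|^2$ lie in $[0,1]$ and sum to $\dim Y$. Therefore

$$\sum_x\|P_Y(x-o(x))\|^2=\sum_iw_i\|P_Yv_i\|^2\le\frac{r\Phi}{\sqrt p}+5J^2\lceil76/\gamma\rceil\,\mathrm{tail}(\mathcal C).$$

This gives (3) for small $\delta(R)$ and large $p$. ∎

Throughout the branch, $\dim V\le2JT\le2J^2t'$. By (3), the cost $\tilde\Phi$ of $\mathcal C$ in any of the stretched norms satisfies $\Phi\le\tilde\Phi\le(1+1/J)\Phi\le2\Phi$. Stretching does not decrease deletion costs, so the index in that norm is at most $2t$. By Claims 4.3 and 4.4, every run ends with stretched cost at most $52\Phi$ and with $|B|=|B'|\le t'$.

**Claim 5.3.** *In each round, the recorded $S$ satisfies $\sum_x\|P_V(x-s(x))\|_L^2\le104\Phi/J$.*

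*Proof:* After any run, halving $L$ lowers the cost by at least half of this sum. Local search never raises the cost. The $J$ sums therefore total at most $2\cdot52\Phi$. ∎

Consider the potential

$$\Psi(V)=\sum_o\min\{n_o\,\mathrm{dist}(o,U+V)^2,\ \Phi_o\}.$$

It lies in $[0,\Phi]$ and does not increase as $V$ grows. Fix a round in which it falls by at most $\Phi/J$. Let $V$ and $V^+$ be the subspaces before and after this round, and let $S$ and $L$ be its recorded solution and stretch.

Until the end of Subsection 5-C, the notation introduced in Section 4 refers to this $S$ and to $\|\cdot\|_L$. The quantities $\Phi$, $\Phi_o$, $\mathrm{gain}$ and $\mathrm{del}$ keep their values in the standard norm. Write $z=P_{U^\perp}$, and let $Y$ be the span of $V^+$ and $z(B\cup B'\cup\sigma(B))$. Then $\dim Y\le5J^2t'$. Since $V\subseteq Y\subseteq U^\perp$, the maps $P_U$, $P_V$, $P_Y$ and $z$ are orthogonal projections in both norms. Put

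$$\nu_x=\|P_Y(x-o(x))\|_L.$$

The next claim says that each member of $B'$ serves essentially one translate of $U$.

**Claim 5.4.** *There is a map $\zeta:B'\to U^\perp$ such that the numbers $\tau_x=\|z(o(x))-\zeta(s(x))\|_L$ satisfy*

$$\sum_{x\in X^*}\Big(\nu_x^2+\min\{\tau_x^2,\ \Phi_{o(x)}/n_{o(x)}\}\Big)\le\theta^4\omega^2\,\Phi. \tag{4}$$

*Proof:* By (3), $\sum_x\nu_x^2\le\Phi/J$. Put $\zeta(s)=z(s)$ if $s$ is unmarked, and $\zeta(s)=P_Vs$ if it is marked. Let $x\in X^*$, $o=o(x)$ and $s=s(x)$.

*Case 1: $s$ is unmarked.* Then $T=Jt'$ and $\tau_x=\|P_Y(o-s)\|_L\le\nu_x+b_x$. An unmarked center has a cluster of cost at most $52\Phi/T$, and $|B'|\le t'$. So the points in this case have $\sum b_x^2\le52\Phi/J$.

*Case 2: $s$ is marked.* Then $s\in U+V^+$, and

$$\tau_x^2=\|P_V(o-s)\|_L^2+\mathrm{dist}(o,U+V)^2,\qquad\|P_V(o-s)\|_L\le\nu_x+\|P_V(x-s)\|_L.$$

Because of the minimum in (4), replacing $\mathrm{dist}(o,U+V)$ by $\mathrm{dist}(o,U+V^+)$ costs at most $\Psi(V)-\Psi(V^+)\le\Phi/J$ in total. Let $Q$ project onto the orthogonal complement of $V^+$ in $Y$. Then

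$$\mathrm{dist}(o,U+V^+)=\|Q(o-s)\|\le\nu_x+\|Q(x-s)\|.$$

The map $Q$ has rank at most $3t'$ and annihilates the eigenvectors taken in the Learning Stage. All remaining eigenvalues are at most $52\Phi/T$, and they vanish if $T=n$. Hence $\sum_x\|Q(x-s(x))\|^2\le156\Phi/J$.

Now use $(a+b)^2\le2a^2+2b^2$ and Claim 5.3. The left side of (4) is at most

$$(5+2\cdot52+2\cdot104+2\cdot156+1)\,\Phi/J=630\,\Phi/J\le\theta^4\omega^2\Phi.\qquad∎$$

### C. Forming the Teams

We divide $B$ into three types, assigning each center to the first that applies. Centers of the first two types will be loose, as will all settled centers.

*Type 1: $m_o\le\theta^2N_o$.* By Claim 4.2(a) and Cauchy–Schwarz, $C_o$ loses at most $3\theta N_o$.

*Type 2: at most $\theta^2n_o$ points of $C_o$ have $\|P_U(x-o)\|>\theta D_o$.* In the same way, those points lose at most $3\theta N_o$. For any other $x\in C_o\cap X^*$, Claim 4.2(b) with $Z=U+Y$ gives $\mathrm{loss}(x)\le4\theta\ell_x^2+4\ell_x\nu_x$. By (4), the terms $4\ell_x\nu_x$ total at most $\theta N$ over all of $X^*$.

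*Type 3: all other centers.* We call these *wide*.

A wide center has $D_o>0$ and $\Phi_o\ge\theta^4m_o$. Fix an orthonormal basis of $U$. For some basis vector and some sign, at least $\theta^2n_o/(2r)$ points of $C_o$ have that signed coordinate of $x-o$ above $\theta D_o/\sqrt r$. Thus

$$\mathrm{gain}(o)\ge\theta^4m_o/(2r^2). \tag{5}$$

We set aside two groups of wide centers. The $R$-crowded ones have $\sum m_o\le\theta^2\Phi$, by (5) and because $\mathcal C$ is $R$-spread. Call a wide center *noisy* if more than $\theta^2n_o$ points of $C_o\cap X^*$ have $\max(\nu_x,\tau_x)>\omega D_o$. Since $\Phi_o/n_o\ge\omega^2D_o^2$, a noisy center contributes at least $\theta^2\omega^2m_o$ to (4). So the noisy centers also have $\sum m_o\le\theta^2\Phi$. The remaining wide centers are *clean*.

Let $o$ be clean. A point $x\in C_o$ is *regular* if $\ell_x\le KD_o$ and, in case $x\in X^*$, also $\nu_x,\tau_x\le\omega D_o$. As $N_o<m_o/\theta^2$, Markov's inequality shows that at most $2\theta^2n_o$ points are irregular.

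Partition the ball of radius $KD_o$ in $U$ into at most $f_1=f_1(r,\theta)$ cells of diameter at most $\theta D_o/K$. For each cell containing $P_U(y-o)$ for some regular $y\in C_o\cap X^*$, choose one such $y$, and call $s(y)$ a *guard* of $o$. Every guard $s$ of $o$ satisfies

$$\|o-s\|_L\le KD_o,\qquad\|z(o)-\zeta(s)\|_L\le\omega D_o. \tag{6}$$

A guard $s$ of $o$ is *essential* for $o$ if $d_s\ge\theta D_o/K^2$.

**Claim 5.5.** *If $o$ is clean and $G(o)$ contains all its essential guards, then $C_o\cap X^*$ loses at most $36\theta N_o$.*

*Proof:* Let $x\in C_o\cap X^*$ be regular, and let $y$ be the point chosen in its cell. The vector $s(x)-s(y)$ lies in $U+Y$ and has length at most $2KD_o$. The projection of $x-y$ onto $U+Y$ has length at most $\theta D_o/K+2\omega D_o\le3\theta D_o/K$. Since $s(y)$ is nearest to $y$,

$$\|x-s(y)\|_L^2-b_x^2\le2\langle x-y,\ s(x)-s(y)\rangle_L\le12\theta D_o^2.$$

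If $s(y)$ is essential, it belongs to $G(o)$. If not, then $2Kd_{s(y)}\le2\theta D_o/K$. Either way, $g_o(x)\le\|x-s(y)\|_L+2\theta D_o/K$. Using $\|x-s(y)\|_L\le2KD_o$, we obtain

$$g_o(x)^2\le b_x^2+21\theta D_o^2.$$

So the regular points of $C_o\cap X^*$ lose at most $21\theta N_o$.

Together with Claim 4.4(a), this shows that every regular $y\in C_o$ has $g_o(y)\le2\ell_y$. At least half of $C_o$ is regular, so some regular $y$ has $\ell_y^2\le2N_o/n_o$. Since $g_o$ is $1$-Lipschitz, $g_o(o)\le3\ell_y\le5\sqrt{N_o/n_o}$. Any point of $C_o$ loses at most $2a_xg_o(o)+g_o(o)^2$. By Cauchy–Schwarz, the irregular points therefore lose at most $(10\sqrt2\,\theta+50\theta^2)N_o\le15\theta N_o$. ∎

Form a graph on the clean centers that have an essential guard. Join two centers if some guard is essential for both.

**Claim 5.6.** *One can remove vertices with $\sum m_o\le\theta^2N$ so that every remaining component has at most $f_0$ vertices.*

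*Proof:* Let $o$ and $o'$ share an essential guard $s$. Then $\theta D_o/K^2\le d_s\le KD_{o'}$, and likewise with $o$ and $o'$ exchanged. With $D=\max(D_o,D_{o'})$, this and (6) give

$$|\log_\kappa D_o-\log_\kappa D_{o'}|\le1,\qquad\|P_U(o-o')\|\le2KD,\qquad\|z(o)-z(o')\|_L\le2\omega D. \tag{7}$$

Cut the real line into randomly shifted intervals of length $4/\theta^2$. Remove $o$ if $\log_\kappa D_o$ is within $1$ of an endpoint. Next consider each interval, and write its upper endpoint as $\log_\kappa D^*$. Cut $U$ by a randomly shifted grid of side $\chi D^*$. Remove a center of this interval if $P_Uo$ is within $2KD^*$ of a grid hyperplane.

Each vertex is removed with probability at most $\theta^2/2+4rK/\chi=\theta^2$. Fix shifts for which the removed vertices have $\sum m_o\le\theta^2N$. By (7), each remaining component lies in one interval, and its projection onto $U$ lies in one cube.

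Suppose a component has more than $f_0$ vertices, and take a connected set of $f_0+1$ of them. By (7), their images under $z$ differ pairwise by at most $2f_0\omega D^*\le cD^*$. On the other hand, clean centers are not crowded. By (5), any two of these vertices satisfy

$$\|o-o'\|_L\ge\sqrt{\frac{\mathrm{gain}(o)}{Rn_o}}\ge\frac{\theta^2D_o}{r\sqrt{2R}}\ge2cD^*.$$

So their projections onto $U$ are $f_0+1$ points at pairwise distance at least $cD^*$ in a cube of side $\chi D^*$. This contradicts the definition of $f_0$. ∎

*Proof of Lemma 5.1:* Each remaining component, together with the essential guards of its vertices, forms a team. Different components share no essential guard. By (6), this is a system of teams of size $f_0f_1$. All other centers are loose. We collect the losses.

- Points outside $X^*$ lose at most $5\theta N$, by Claim 4.4.
- Wide centers that are crowded, noisy or removed have $\sum m_o\le3\theta^2N$. They lose at most $6\theta N$, by (2).
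- Every other $o\in B$ loses at most $36\theta N_o$ on $C_o\cap X^*$, apart from the terms $4\ell_x\nu_x$, which total at most $\theta N$. This includes clean centers with no essential guard, by Claim 5.5.

The total loss is at most $48\theta N$. For large $p$, Lemma 4.1 and Claim 4.3 bound the stretched cost of $S$ by

$$\tilde\Phi+49\theta N\le(1+1813\theta)(1+1/J)\Phi\le(1+\epsilon)\Phi.$$

Its cost in the standard norm is no larger. ∎

### D. Removing Crowded Centers

We return to the standard norm. A clustering that is not spread can be improved while keeping its tail small.

**Claim 5.7.** *If $R\ge16$ and $\mathcal C$ is not $R$-spread, then some $k$-clustering $\mathcal C'$ has $\mathrm{cost}(\mathcal C')\le(1-\xi/8)\Phi$ and $\mathrm{tail}(\mathcal C')\le9\,\mathrm{tail}(\mathcal C)+\Phi/R$.*

*Proof:* For each crowded $o$, let $\pi(o)$ be its nearest other center, and let $A_o$ attain $\mathrm{gain}(o)$. Select every center independently with probability $1/2$. Let $O'$ consist of the selected crowded $o$ for which $\pi(o)$ is not selected. Then $\pi(O')\cap O'=\emptyset$, and for some outcome $\sum_{o\in O'}\mathrm{gain}(o)\ge\xi\Phi/4$.

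Obtain $\mathcal C'$ by moving $C_o\setminus A_o$ into $C_{\pi(o)}$, for every $o\in O'$. To bound its cost, serve $A_o$ from $\mu(A_o)$ and keep the other old centers. By Fact 2.1, each $o\in O'$ changes the cost by

$$\mathrm{del}(o)-|A_o|\,\|\mu(A_o)-\pi(o)\|^2\le\mathrm{del}(o)-\Big(\sqrt{\mathrm{gain}(o)}-\sqrt{\mathrm{del}(o)}\Big)^2\le-\frac{\mathrm{gain}(o)}2.$$

This proves the bound on the cost.

Next we bound the index. A firm crowded center has $\Phi_o>\Phi/t$. So $|O'|\le2t$, and at most $4t$ clusters change. An unchanged firm center still has deletion cost at least $\Phi/(4t)$, unless one of the at most $4t$ new centers lies in its territory. Thus at most $4t+t+4t$ centers of $\mathcal C'$ have deletion cost below $\Phi/(4t)$, and $\mathcal C'$ has index at most $9t$.

Finally, $\mathcal C'$ refines the partition that merges $C_o$ into $C_{\pi(o)}$ for each $o\in O'$. By Fact 2.1, its scatter matrix satisfies

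$$W'\preceq W+H,\qquad H=\sum_{o\in O'}n_o(o-\pi(o))(o-\pi(o))^{\mathsf T}.$$

Here $\operatorname{tr}H=\sum_{o\in O'}\mathrm{del}(o)\le\Phi/R$. Adding $H$ lowers no eigenvalue and raises their sum by $\operatorname{tr}H$. Hence

$$\mathrm{tail}(\mathcal C')\le w_{r+1}+\cdots+w_{r+9t}+\Phi/R\le9\,\mathrm{tail}(\mathcal C)+\Phi/R.\qquad∎$$

*Proof of Theorem 3.3:* Choose an integer $h$ with $(1-\xi/8)^h\le1/26$. Set $\eta_h=1$, and for $j=h-1,\dots,0$ define

$$R_j=\max\{16,\ 2/\eta_{j+1}\},\qquad\eta_j=\min\{\eta_{j+1}/18,\ \delta(R_j)/26\}.$$

Take $p\ge\max_jp(R_j)$, and large enough for Theorem 4.5 with $t_0=2r$. These constants depend only on $r$ and $\epsilon$. Let $\mathcal C$ be any $k$-clustering, with cost $\Phi$ and index $t$.

*Case 1: $t\le2r$.* Then $\mathrm{cost}(S_0)\le(1+\epsilon)\Phi$, by Theorem 4.5.

*Case 2: $t>2r$ and $\mathrm{tail}(\mathcal C)>\eta_0\Phi$.* Here $\mathrm{tail}(\mathcal C)\le2(w_{r+1}+\cdots+w_t)$. By Claim 4.3,

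$$\mathrm{cost}(S_0)\le26\Phi\le(52/\eta_0)(w_{r+1}+\cdots+w_t).$$

So (1) holds with $\Gamma=52/\eta_0$.

*Case 3: $\mathrm{tail}(\mathcal C)\le\eta_0\Phi$.* Start from $\mathcal C_0=\mathcal C$. Stop at $\mathcal C_j$ if it costs at most $\Phi/26$ or is $R_j$-spread. Otherwise obtain $\mathcal C_{j+1}$ from Claim 5.7 with $R=R_j$. The process stops with $j\le h$. Since $9\eta_j+1/R_j\le\eta_{j+1}$, we have $\mathrm{tail}(\mathcal C_j)\le\eta_j\Phi$ throughout.

If the last clustering costs at most $\Phi/26$, then $\mathrm{cost}(S_0)\le\Phi$ by Claim 4.3. Otherwise it is $R_j$-spread and has $\mathrm{tail}(\mathcal C_j)\le\delta(R_j)\,\mathrm{cost}(\mathcal C_j)$. Lemma 5.1 then bounds the cost of the output by $(1+\epsilon)\,\mathrm{cost}(\mathcal C_j)\le(1+\epsilon)\Phi$. ∎

### E. Runtime Analysis

There are at most $n^p$ candidates, so one step of local search examines $n^{O(p^2)}$ lists. Start the Initialization Stage from the $k$ points chosen by farthest-first traversal [14]. If these cover $X$ with radius exactly $\rho$, then $k+1$ points are pairwise at distance at least $\rho$. The starting cost is thus at most $n\rho^2\le2n\cdot\mathsf{OPT}$, and the stage takes $O(pk\log n)$ steps.

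Each Annealing Stage starts at cost at most $26\cdot2^p\,\mathsf{OPT}$ and never goes below $\mathsf{OPT}$, so it takes $O(p^2k)$ steps. There are at most $n^{2pr}\cdot pn$ branches, each with at most $p$ rounds. The total time is $n^{O(p^2)}\mathrm{poly}(d)$.

## 6. Discussion and Open Problems

Our results locate the boundary of polynomial-time approximation schemes for these classes, but they do not give a practical algorithm. The recursion in Subsection 5-D makes $p$ a tower of exponentials in $r/\epsilon$. For an optimal clustering that recursion is unnecessary, since the cost computation in Claim 5.7 shows that it has no $16$-crowded center. Can one achieve time $n^{(r/\epsilon)^{O(r)}}$, comparable to local search in dimension $r$? Can $\Gamma$ be made polynomial in $r/\epsilon$?

We do not know whether learning the norm is necessary, or whether plain local search already satisfies (1). It would also be interesting to let the $r$ free directions vary slowly across the data, as they do on a manifold, and to find the analogue of (1) for Euclidean $k$-median.

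## References

[1] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.

[2] A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma, and E. van Wijland. Spectral dual fitting for k-means. arXiv:2607.14654, 2026.

[3] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for k-median and facility location problems. In *STOC*, 2001.

[4] P. Awasthi, A. Blum, and O. Sheffet. Stability yields a PTAS for k-median and k-means clustering. In *FOCS*, 2010.

[5] P. Awasthi, M. Charikar, R. Krishnaswamy, and A. K. Sinop. The hardness of approximation of Euclidean k-means. In *SoCG*, 2015.

[6] P. Awasthi and O. Sheffet. Improved spectral-norm bounds for clustering. In *APPROX-RANDOM*, 2012.

[7] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.

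[8] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, and Z. Wang. k-Clustering via iterative randomized rounding. arXiv:2604.06046, 2026.

[9] V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, and O. Svensson. A (2+ε)-approximation algorithm for metric k-median. In *STOC*, 2025.

[10] V. Cohen-Addad, P. N. Klein, and C. Mathieu. Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics. In *FOCS*, 2016.

[11] V. Cohen-Addad and C. Schwiegelshohn. On the local structure of stable clustering instances. In *FOCS*, 2017.

[12] C. Ding and T. Li. Adaptive dimension reduction using discriminant analysis and K-means clustering. In *ICML*, 2007.

[13] Z. Friggstad, M. Rezapour, and M. R. Salavatipour. Local search yields a PTAS for k-means in doubling metrics. In *FOCS*, 2016.

[14] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

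[15] D. Goyal, R. Jaiswal, and A. Kumar. Streaming PTAS for constrained k-means. arXiv:1909.07511, 2019.

[16] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *SoCG*, 1994.

[17] A. Kumar and R. Kannan. Clustering with spectral norm and the k-means algorithm. In *FOCS*, 2010.

[18] A. Kumar, Y. Sabharwal, and S. Sen. A simple linear time (1+ε)-approximation algorithm for k-means clustering in any dimensions. In *FOCS*, 2004.

[19] R. Ostrovsky, Y. Rabani, L. J. Schulman, and C. Swamy. The effectiveness of Lloyd-type methods for the k-means problem. In *FOCS*, 2006.
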